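# AN EXPONENTIAL RETENTION ADVANTAGE FOR CROSS-BATCH SELF-DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-Batch Self-Distillation (CBSD) trains a non-acting carrier on verified successes and distills it into an actor. Its known advantage over response weighting concerns one family of verifiers, an infinitesimal write, first-order gains at a fixed actor, and a competitor that forgets every batch. We remove these four restrictions, keeping the same policy class of $n$ independent binary decisions. Ordinary likelihood steps on the carrier, with a geometrically decaying step size, suppress noise from irrelevant decisions. For any fixed verifier on a few positions with nonzero gradient, $O(\log n)$ responses and a single read raise the success probability by a constant. If the verifier is monotone, they raise it to nearly one. Under the same KL budget, on-policy response weighting needs $\Omega(n)$ responses for any constant gain. This lower bound holds for every verifier, even if the method knows the verifier, moves its actor, and stores all past response gradients. The logarithmic rate is optimal on the original family. For the infinitesimal write, we extend the original theorem to every verifier with nonzero gradient and find its sharp reuse threshold on the original family.

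## 1 INTRODUCTION

In reinforcement learning with verifiable rewards (RLVR), methods such as GRPO give all tokens of a response one weight (Shao et al., 2024). Their task updates therefore lie in the span of the sampled response gradients. CBSD (Anonymous, 2026) instead writes verified successes into a carrier policy, which the actor reads through token-wise log-ratios.

Theorem 2 of Anonymous (2026) shows that this can help. When success requires the first $m$ of $n$ bits to be one, sufficiently many reads of an infinitesimally written carrier beat the best direction in the current batch. That read, however, is an average of old response gradients. A competitor that stores those gradients can reproduce it. The theorem thus leaves open whether a carrier offers more than gradient memory, and whether any advantage survives finite actor updates.

We answer both questions positively. Our starting observation is that the log-partition function of a binary decision, $\log\cosh\phi$, behaves like $|\phi|$ at large logits. After one large write, further likelihood steps act like steps on an $\ell_1$ penalty. They erase weakly supported coordinates and approximately preserve the others. The read then passes this denoised direction to the actor.

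Our contributions are as follows.

- We prove that a finite write recovers any approximately sparse gradient from a number of responses logarithmic in $n$. On the original family the cost is $O(2^m\log n)$, which is optimal for $m\le\sqrt n$.
- We bound the actual success probability reachable by response weighting with full memory and a moving actor, for every verifier. Together, the two bounds give an exponential separation in responses.
- We extend both parts of the original theorem to arbitrary verifiers with nonzero gradient. We also replace its unspecified amount of reuse by an explicit threshold, which is sharp on the original family.

## 2 PROBLEM FORMULATION

We write a response as $X\in\{\pm1\}^n$ and use the policy class of Anonymous (2026),

$$\pi_\theta(X)=\prod_{\ell=1}^n\frac{e^{\theta_\ell X_\ell}}{2\cosh\theta_\ell}.$$

The actor starts at $\theta=0$. The response gradient is $X-\tanh\theta$, with $\tanh$ applied coordinatewise. A verifier is any map $R:\{\pm1\}^n\to\{0,1\}$, and $J(\theta)=\mathbb E_{\pi_\theta}R$. Set

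$$p=J(0),\qquad g=\nabla J(0)=\mathbb E[RX],\qquad \mu=g/p=\mathbb E[X\mid R=1],\qquad I=\|g\|^2/p.$$

We assume $g\ne0$. Bessel's inequality gives $I\le1$. The *original family* accepts a response exactly when its first $m<n$ coordinates equal one. It has $p=2^{-m}$ and $I=m2^{-m}$.

Write $\hat d=d/\|d\|$, with $\hat 0=0$, and $\mathrm{Align}(d)=\langle\hat g,\hat d\rangle$. The Fisher matrix at zero is the identity, so alignment measures first-order gain at a given local KL budget. For finite steps we use

$$\mathrm{KL}(\theta):=\mathrm{KL}(\pi_\theta\|\pi_0)=\sum_\ell\psi(\theta_\ell),\qquad \psi(x)=x\tanh x-\log\cosh x.$$

Since $\psi'(x)=x\,\mathrm{sech}^2x$, the function $\psi$ increases with $|x|$, and

$$\tfrac12\tanh^2x\le\psi(x)\le\min\{x^2/2,\ \log2\}. \tag{1}$$

Anonymous (2026) draws $N_{\rm w}$ source responses, makes an infinitesimal write, and reads it on $K$ fresh batches of size $B<n$. Let $\alpha_{\rm inf}$ be the alignment of this read. Let $\alpha_{\rm orc}$ be the best alignment within a uniformly chosen batch, for an oracle that adaptively splits the same budget into $K$ batches. Their theorem makes two claims for the original family. A nonzero read leaves the current span with probability at least $1-B/n$, and some finite $N_{\rm w},K$ satisfy

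$$\mathbb E\alpha_{\rm orc}\le\sqrt{\frac{B+N_{\rm w}/K}{n}}<\mathbb E\alpha_{\rm inf}. \tag{2}$$

Throughout, logarithms are natural and $C$ denotes an absolute constant.

## 3 METHOD

We use the write and read gradients of CBSD, without its control variate or actor regularizer, and specify their schedule.

**Carrier write.** Draw $N_{\rm w}$ responses from $\pi_0$, and let $\bar X$ be the mean of the $N_+$ successes. Up to a positive scalar, the likelihood gradient of the carrier $\pi_\phi$ is $\bar X-\tanh\phi$. For an accuracy parameter $\varepsilon$, put

$$\lambda=\sqrt{\frac{2\log(2n/\varepsilon)}{N_+}},\qquad T=1+\lceil\log_{4/3}\sqrt n\rceil,\qquad \eta_j=(4/3)^{T-j}\ \ (1\le j\le T),\qquad \eta_0=\frac{\eta_1}{\lambda}.$$

Starting from $\phi^0=0$, take the steps

$$\phi^{j+1}=\phi^j+\eta_j(\bar X-\tanh\phi^j),\qquad 0\le j\le T, \tag{3}$$

and set $\phi=\phi^{T+1}$. If $N_+=0$, set $\phi=0$. The schedule depends only on $n$, $\varepsilon$ and $N_+$.

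**Carrier read.** On $B$ fresh responses from $\pi_0$, weight each token gradient $X_{b\ell}$ by the carrier–actor log-ratio $\phi_\ell X_{b\ell}-\log\cosh\phi_\ell$. Up to token normalization, the read is

$$G_\ell=\phi_\ell-\xi_\ell\log\cosh\phi_\ell,\qquad \xi_\ell=\frac1B\sum_{b=1}^BX_{b\ell}. \tag{4}$$

Let $\alpha_{\rm car}=\mathrm{Align}(G)$. The infinitesimal write corresponds to $\phi=\eta\bar X$ with $\eta\downarrow0$. In that case $G/\eta\to\bar X$, so $\alpha_{\rm inf}=\mathrm{Align}(\bar X)$.

**Actor step.** The actor moves to $t\hat G$. By (1), the length $t=\sqrt{2D}$ always respects a KL budget $D$. The procedure uses $N_{\rm w}+B$ responses in total.

## 4 THEORETICAL ANALYSIS

We first describe the read of a finite carrier and compare it with response weighting. We then return to the infinitesimal write. All proofs are in Appendix A.

### 4.1 From finite writes to actor directions

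The carrier in (3) is far from the actor, so its log-ratio cannot be linearized. Its direction nevertheless survives the read.

**Proposition 1 (Reading a finite carrier).** For every fixed $\phi\ne0$ and $B\ge1$,

$$\mathbb EG=\phi,\qquad \mathbb E\langle\hat G,\hat\phi\rangle\ge\frac B{B+1}.$$

The loss depends on neither the response length nor the size of the write.

### 4.2 Gains beyond response weighting with full memory

**Construction.** Fix a verifier and $0<\varepsilon\le1/20$. Let $s$ be an integer such that the part of $g$ outside some $s$ coordinates has norm at most $\varepsilon\|g\|$. Every verifier admits such an $s$. If $R$ depends on $m$ positions, we may take $s=m$.

**Comparison.** A *memory oracle* knows the verifier and draws $N$ responses. In the first-order comparison it samples from $\pi_0$ and selects the best direction in the span of all $N$ response gradients. We call its alignment $\alpha_{\rm mem}$.

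In the finite-step comparison it has a KL budget $D$. Before response $j$, it chooses any $\theta^{(j)}$ with $\mathrm{KL}(\theta^{(j)})\le D$, using the past and its own randomness. It draws $X_j\sim\pi_{\theta^{(j)}}$ and stores $v_j=X_j-\tanh\theta^{(j)}$. Finally it outputs any

$$\theta_{\rm mem}\in\operatorname{span}\{v_1,\dots,v_N\}\quad\text{with}\quad\mathrm{KL}(\theta_{\rm mem})\le D.$$

Within the KL budget, this covers on-policy response weighting with arbitrary advantages, batch sizes, step sizes, momentum and weight decay. All weights may be chosen in hindsight.

**Theorem 2 (Retention advantage from a single read).** The following hold for every verifier with $g\ne0$.

(i) If $N_{\rm w}\ge\dfrac{4s\log(2n/\varepsilon)}{\varepsilon^2I}$, then for all $B\ge1$ and $t>0$,

$$\mathbb E\alpha_{\rm car}\ge\frac B{B+1}-34\varepsilon,\qquad \mathbb EJ(t\hat G)\ge J(t\hat g)-t\left(\frac1{\sqrt{2(B+1)}}+17\varepsilon\right). \tag{5}$$

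(ii) If $1\le N\le n$ and $0<D\le\sqrt n$, every memory oracle satisfies

$$\mathbb E\alpha_{\rm mem}\le\sqrt{\frac Nn},\qquad \mathbb EJ(\theta_{\rm mem})\le p+C\sqrt{\frac{DN}n\log\frac{en}N}. \tag{6}$$

In the original family, (i) asks for $4\varepsilon^{-2}2^m\log(2n/\varepsilon)$ source responses. Take $\varepsilon=1/100$ and $B=1$. At equal total budget, the carrier's expected first-order gain is then $\Omega\big(\sqrt{n/(2^m\log n)}\big)$ times that of the memory oracle. The infinitesimal write never beats this oracle, because $\bar X$ lies in the span of the source responses.

The finite-step bounds give the same separation for the success probability itself.

**Corollary 3 (Exponential separation).** Fix a verifier on $m$ positions with $g\ne0$, a budget $D>m\log2$, and $\delta>0$, and let $n\to\infty$. Put $J^*=\sup_{t>0}J(t\hat g)$. Then $J^*>p$, and $J^*=1$ if the verifier is monotone. Within KL budget $D$, CBSD reaches expected success probability at least $J^*-\delta$ with $O(\log n)$ responses. Every memory oracle with $o(n)$ responses has expected success probability at most $p+o(1)$.

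No other use of the source responses improves the carrier's rate on the original family.

**Proposition 4 (Optimal response cost).** Suppose that the $m$ required positions are unknown. A learner sees $N$ responses from $\pi_0$ with their outcomes. If its expected alignment is at least $\alpha>0$ for every placement of those positions, then

$$N\ge2^{m-1}\left[\frac{\alpha^2}4\log\lfloor n/m\rfloor-\log\left(1+\frac4{\alpha^2}\right)\right].$$

At fixed accuracy and for $m\le\sqrt n$, this matches the order $2^m\log n$ in Theorem 2 as $n\to\infty$.

### 4.3 The reuse threshold of an infinitesimal write

An infinitesimal write must spread its source cost over several reads. The number needed for (2) is governed by

$$K_*=\frac1{I\,\big(1-\sqrt{B/n}\big)^2}.$$

**Theorem 5 (Reuse threshold).** Let $R$ be any verifier with $g\ne0$, and let $1\le B<n$.

(i) Conditional on $N_+>0$ and $\bar X\ne0$, the infinitesimal read leaves the span of a fresh batch with probability at least $1-\min\{B/n,\ 2^{B+1-n}\}$.

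(ii) Inequality (2) holds for some finite $N_{\rm w}$ and $K$.

(iii) For every $\zeta\in(0,1)$ there is $c>0$, depending only on $\zeta$, such that the following hold whenever $\log(2/p)\le cn$. If $K\ge(1+\zeta)K_*$, then (2) holds for some $N_{\rm w}$. In the original family, if $K\le(1-\zeta)K_*$, then (2) fails for every $N_{\rm w}$.

Parts (i) and (ii) contain Theorem 2 of Anonymous (2026). For $m=o(n)$, part (iii) locates its threshold at $2^m/\big(m(1-\sqrt{B/n})^2\big)$ reads.

## 5 RELATED WORK

**Response weighting in RLVR.** The closest work is Anonymous (2026), from which we take the carrier, its two gradients, the policy class and the matched-budget comparison. Singh et al. (2026) characterize when token credit on a fixed batch amounts to reweighting responses. Wang et al. (2026) analyze momentum in RLVR. Mousavi-Hosseini & Erdogdu (2026) prove worst-case lower bounds on the reward queries of arbitrary learners. Bound (6) concerns a restricted class of updates, but holds for each verifier even when it is known.

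**Leaving the span.** Gaps between logarithmic and linear sample size for sparse targets are classical in supervised learning. They affect predictors confined to the span of the examples (Kivinen et al., 1997; Warmuth & Vishwanathan, 2005; Dereziński & Warmuth, 2014) and rotation-invariant learners (Ng, 2004). Warmuth et al. (2025) and Ghosh et al. (2026) extend that line to noisy labels. Our separation follows its theme. The additional issues here are that the learner controls the sampling distribution and that the objective is the success probability of an arbitrary Boolean function.

**Shrinkage from gradient steps.** Our write satisfies an error bound of the kind known for soft thresholding (Donoho & Johnstone, 1994). Vaškevičius et al. (2019) obtain implicit sparsity through reparameterization, and Andriushchenko et al. (2023) connect it to large stochastic steps. Geometric step decay on sharp functions is analyzed by Goffin (1977) and Davis et al. (2019). We apply that device to the carrier's unpenalized likelihood. Proposition 4 adapts the entropy argument of group testing (Aldridge et al., 2019).

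## 6 LIMITATIONS AND CONCLUSION

**Limitations.** The actor still makes independent binary decisions from a uniform start, and we report no language-model experiments. The exponential separation requires an approximately sparse gradient and uses very large carrier steps. As in the original comparison, the oracle's gradients are evaluated at the sampling policy. Bound (6) therefore excludes coordinatewise optimizers, token-level regularizers, and rescoring old responses at new parameters. Some such restriction is necessary, since unrestricted rescoring could simulate (3). We do not know whether the logarithm in (6) is needed.

**Conclusion.** A finitely written carrier can do more than store gradients. It can remove sampling noise and transmit the result in one read. For fixed verifiers on few positions with nonzero gradient, this reduces the response cost of a constant gain from linear to logarithmic in the response length.

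## A PROOFS

### A.1 Preliminaries

**Lipschitz bounds.** Let $f(\tau)$ be the mean of $R$ under independent signs with means $\tau$. Then $f$ is multilinear and $J(\theta)=f(\tanh\theta)$. Since $\mathrm{Cov}(R,X_\ell)=(1-\tau_\ell^2)\partial_\ell f$, Bessel's inequality gives $\sum_\ell(1-\tau_\ell^2)(\partial_\ell f)^2\le\mathrm{Var}\,R\le1/4$. Hence

$$\|\nabla J\|\le\tfrac12\ \text{ on }\mathbb R^n,\qquad\|\nabla f\|\le1\ \text{ on }[-\tfrac12,\tfrac12]^n. \tag{7}$$

**Random spans.** Let $P$ project onto the span of $N$ independent uniform sign vectors. Invariance under signed coordinate permutations makes $\mathbb EP$ a multiple of the identity, and its trace is at most $N$. For every fixed $d$,

$$\mathbb E\|P\hat d\|^2\le N/n. \tag{8}$$

The best alignment in the span is $\|P\hat g\|$, so Jensen's inequality gives the first bound in (6). Applying (8) conditionally on each chosen batch size and averaging gives the first inequality in (2), for every verifier.

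**Concentration.** We use the following consequence of Boucheron et al. (2013, Theorem 6.7 and Section 2.3). Let $F$ be a function of independent, possibly biased signs, and let $x^{\oplus\ell}$ be $x$ with sign $\ell$ flipped. If $\sum_\ell(F(x)-F(x^{\oplus\ell}))^2\le w$ for all $x$, then $\Pr(|F-\mathbb EF|>t)\le2e^{-t^2/(2w)}$. Consequently,

$$\mathbb Ee^{z(F-\mathbb EF)}\le e^{Cwz^2}\qquad(z\in\mathbb R). \tag{9}$$

We also use that the unit ball and sphere of $\mathbb R^k$ have $\rho$-nets of size at most $(1+2/\rho)^k$.

### A.2 Proof of Proposition 1

In (4), $\mathbb E\xi_\ell=0$ and $\mathbb E\xi_\ell^2=1/B$. Also $0<\log\cosh x<|x|$ for $x\ne0$. Thus $\mathbb EG=\phi$ and $\mathbb E\|G\|^2\le(1+1/B)\|\phi\|^2$. Each $G_\ell$ has the sign of $\phi_\ell$, so $Y=\langle\hat G,\hat\phi\rangle$ lies in $(0,1]$. By Cauchy–Schwarz,

$$\|\phi\|^2=\big(\mathbb E[Y\|G\|]\big)^2\le\mathbb EY^2\cdot(1+1/B)\|\phi\|^2.$$

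Therefore $\mathbb EY\ge\mathbb EY^2\ge B/(B+1)$. ∎

### A.3 Proof of Theorem 2(i)

**Source responses.** Put $k_0=2s\log(2n/\varepsilon)/(\varepsilon^2\|\mu\|^2)$. Since $I=p\|\mu\|^2$, we have $\mathbb EN_+\ge2k_0$. Since $|\mu_\ell|\le1$, we have $(1-\varepsilon^2)\|\mu\|^2\le s$, and so $k_0\ge4\log(1/\varepsilon)$. Chernoff's bound gives $\Pr(N_+<k_0)\le e^{-k_0/4}\le\varepsilon$.

Given $N_+\ge1$, the successes are independent with mean $\mu$. Hoeffding's inequality and a union bound give $\Pr(\|\bar X-\mu\|_\infty>\lambda\mid N_+)\le\varepsilon$. With probability at least $1-2\varepsilon$, therefore,

$$\|\bar X-\mu\|_\infty\le\lambda\le\varepsilon\|\mu\|/\sqrt s\le1/8. \tag{10}$$

Assume (10) until the last step.

**All coordinates.** We have $\phi^1=\eta_0\bar X$. The later steps move each coordinate by at most $2\sum_{j\ge1}\eta_j\le8\eta_1=8\lambda\eta_0$. Hence $|\phi_\ell/\eta_0-\mu_\ell|\le9\lambda$.

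**Small coordinates.** For $\eta\ge1$ and $|b|\le1/4$, we claim that

$$|x|\le2\eta\quad\Longrightarrow\quad|x+\eta(b-\tanh x)|\le\tfrac32\eta. \tag{11}$$

By symmetry, take $x\ge0$. The new value is at least $-5\eta/4$. If $x\ge1$, then $\tanh x\ge3/4$ and the new value is at most $2\eta-\eta/2$. If $x<1$, it is at most $1+\eta/4\le5\eta/4$. This proves (11).

If $|\mu_\ell|\le\lambda$, then $|\bar X_\ell|\le2\lambda\le1/4$ and $|\phi^1_\ell|\le2\eta_1$. Because $\frac32\eta_j=2\eta_{j+1}$ and $\eta_T=1$, induction with (11) gives $|\phi_\ell|\le3/2$.

**Carrier error.** Combining the two estimates, every coordinate satisfies

$$|\phi_\ell/\eta_0-\mu_\ell|\le9\min\{|\mu_\ell|,\lambda\}+\frac3{2\eta_0}.$$

Since $\eta_1\ge\sqrt n$, we have $\sqrt n/\eta_0\le\lambda$. The definition of $s$ and (10) now give

$$\|\phi/\eta_0-\mu\|\le9\sqrt{s\lambda^2+\varepsilon^2\|\mu\|^2}+\tfrac32\lambda\le15\varepsilon\|\mu\|.$$

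In particular, $\phi\ne0$ and $\|\hat\phi-\hat g\|\le30\varepsilon$.

**Read.** Apply Proposition 1 conditionally on the source responses. It also gives $\mathbb E\|\hat G-\hat\phi\|\le\sqrt{2/(B+1)}$. Failure of (10) costs at most $4\varepsilon$ in each of the following bounds:

$$\mathbb E\alpha_{\rm car}\ge\frac B{B+1}-34\varepsilon,\qquad\mathbb E\|\hat G-\hat g\|\le\sqrt{\frac2{B+1}}+34\varepsilon. \tag{12}$$

The finite-step bound in (5) follows from (7). ∎

**Remark (using each response once).** Steps $j\ge1$ may instead use fresh batches of $\lceil128\log(2nT/\varepsilon)\rceil$ successes. With probability at least $1-\varepsilon$, all their means are within $1/8$ of $\mu$ in every coordinate, so (11) still applies. Then (12) holds with $36$ in place of $34$. The expected extra cost is $O(p^{-1}\log^2(n/\varepsilon))$ responses.

### A.4 Proof of Theorem 2(ii)

Only the second bound in (6) remains. Pinsker's inequality gives $J(\theta_{\rm mem})-p\le\min\{1,\sqrt{D/2}\}$. This settles the claim if $N>n/1600$ or $DN>n/1600$, so assume that neither holds.

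Let $V$ have columns $v_1,\dots,v_N$. Let $\mathbb E_j$ denote expectation given the oracle's randomness and the responses before $X_j$. Under this conditioning, the coordinates of $v_j$ are independent and centered, and each lies in an interval of length two. Hoeffding's lemma and (1) give

$$\mathbb E_je^{\langle w,v_j\rangle}\le e^{\|w\|^2/2},\qquad\|v_j\|^2\ge(\sqrt n-\sqrt{2D})^2\ge n/2. \tag{13}$$

For a fixed $a\in\mathbb R^N$, write $S_j=\sum_{i\le j}a_iv_i$.

**Step 1: the stored gradients are well conditioned.** We show that the event

$$\mathcal E=\left\{\tfrac14\sqrt n\,\|a\|\le\|Va\|\le8\sqrt n\,\|a\|\ \text{ for all }a\right\}$$

has probability at least $1-2e^{-n/128}$.

For fixed unit vectors $w$ and $a$, iterating (13) gives $\Pr(\langle w,Va\rangle>4\sqrt n)\le e^{-8n}$. The operator norm is at most twice the maximum of this form over $1/4$-nets of the two spheres. Thus $\Pr(\|V\|>8\sqrt n)\le81^ne^{-8n}\le e^{-3n}$.

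For the lower bound, fix a unit vector $a$. Define $z_N=1/8$ and $z_{j-1}=z_j-2z_j^2a_j^2$. All $z_j$ lie in $[3/32,1/8]$. Expanding $\|S_j\|^2$ and using both parts of (13),

$$\mathbb E_je^{-z_j\|S_j\|^2}\le e^{-z_ja_j^2n/2}\,e^{-z_{j-1}\|S_{j-1}\|^2}.$$

Therefore $\mathbb Ee^{-\|Va\|^2/8}\le e^{-3n/64}$, and Markov's inequality gives $\Pr(\|Va\|^2\le n/4)\le e^{-n/64}$. A union bound over a $1/32$-net of the sphere has failure probability at most $65^Ne^{-n/64}\le e^{-n/128}$. Outside both failure events, every unit vector satisfies $\|Va\|\ge\sqrt n/2-8\sqrt n/32=\sqrt n/4$.

**Step 2: the KL budget forces small weights.** Put $r=10\sqrt{D/n}$. If $\|a\|\le r$, then for all outcomes and all $j$,

$$\|S_j\|_\infty\le2\sqrt N\,r\le\tfrac12. \tag{14}$$

By (1), $\psi(x)\ge x^2/3$ for $|x|\le1/2$. On $\mathcal E$, every $a$ with $\|a\|=r$ thus has $\mathrm{KL}(Va)\ge nr^2/48>D$. KL is nondecreasing along rays from zero. Hence, on $\mathcal E$, the output is $Va$ for some $a$ with $\|a\|\le r$.

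**Step 3: fixed small weights give little gain.** Fix $a$ with $\|a\|\le r$, and write $J(Va)-p=M(a)+A(a)$, where

$$M(a)=\sum_j\big(J(S_j)-\mathbb E_jJ(S_j)\big),\qquad A(a)=\sum_j\big(\mathbb E_jJ(S_j)-J(S_{j-1})\big).$$

With the past held fixed, flipping $X_{j\ell}$ changes only coordinate $\ell$ of $\tanh S_j$, by at most $2|a_j|$. Since $f$ is affine in that coordinate, $J(S_j)$ changes by at most $2|a_j|\,|\partial_\ell f(\tanh S_j)|$. By (7) and (14), the squares of these changes sum to at most $4a_j^2$. Applying (9) conditionally for each $j$ gives

$$\mathbb Ee^{zM(a)}\le e^{Cr^2z^2}\qquad(z\in\mathbb R). \tag{15}$$

For $A(a)$, multilinearity and conditional independence give $\mathbb E_jJ(S_j)=f(\mathbb E_j\tanh S_j)$. We have $|\tanh''x|\le2|x|$, $\mathbb E_jv_{j\ell}=0$ and $\mathbb E_jv_{j\ell}^2\le1$. Taylor's theorem yields

$$|\mathbb E_j\tanh S_{j,\ell}-\tanh S_{j-1,\ell}|\le a_j^2\big(|S_{j-1,\ell}|+2r\big).$$

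On $\mathcal E$, $\|S_{j-1}\|\le8r\sqrt n$. Using (7), (14) and $D\le\sqrt n$, we obtain on $\mathcal E$

$$|A(a)|\le10r^3\sqrt n\le1000\,r. \tag{16}$$

**Step 4: weights chosen in hindsight.** Take a net $\mathcal N$ of the ball of radius $r$, with mesh $r\sqrt{N/n}$ and size at most $(3\sqrt{n/N})^N$. On $\mathcal E$, replacing $a$ by a nearest net point changes $J(Va)$ by at most $4r\sqrt N$, by (7). Step 2 and (16) give, on $\mathcal E$,

$$J(\theta_{\rm mem})-p\le\max_{a\in\mathcal N}|M(a)|+1000r+4r\sqrt N.$$

By (15), the maximum has expectation at most $Cr\sqrt{\log(2|\mathcal N|)}$, which is $O\big(r\sqrt{N\log(en/N)}\big)$. The complement of $\mathcal E$ contributes at most $2e^{-n/128}\sqrt{D/2}=O(\sqrt{D/n})$. Substituting $r$ proves (6). ∎

### A.5 Proof of Corollary 3

The derivative of $J(t\hat g)$ at zero is $\|g\|>0$, so $J^*>p$. For a monotone verifier, $g_\ell>0$ at every position on which it depends, and the all-ones response is accepted. Hence $J(t\hat g)\to1$ as $t\to\infty$.

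Choose $t$ with $J(t\hat g)\ge J^*-\delta/3$. The actor moves to $t\hat G$ if this respects the budget, and stays at zero otherwise. Since $\hat g$ is supported on $m$ positions, (1) gives

$$\mathrm{KL}(t\hat G)\le m\log2+\tfrac12t^2\|\hat G-\hat g\|^2.$$

By (12) and Markov's inequality, we can choose $\varepsilon$ and $B$ so that the step is rejected with probability at most $\delta/3$ and the error in (5) is at most $\delta/3$. None of $t$, $\varepsilon$, $B$, $I$ or $s=m$ depends on $n$, so the cost is $O(\log n)$. The claim about the oracle follows from (6). ∎

### A.6 Proof of Proposition 4

Let $q=\lfloor n/m\rfloor$. Form the required set $U$ by choosing one position uniformly and independently from each of $m$ disjoint blocks of size $q$. For the learner's output $d$, put $H=\{\ell:\hat d_\ell\ge\alpha/(2\sqrt m)\}$. Then $|H|\le4m/\alpha^2$. Cauchy–Schwarz gives $\mathrm{Align}(d)\le\alpha/2+\sqrt{|U\cap H|/m}$, so $\mathbb E|U\cap H|\ge m\alpha^2/4$.

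Let $U'$ be an independent copy of $U$, and let $h_i$ count the elements of $H$ in block $i$. By the arithmetic–geometric mean inequality,

$$\mathbb E\big[q^{|U'\cap H|}\mid H\big]\le\prod_i(1+h_i)\le(1+4/\alpha^2)^m.$$

The Donsker–Varadhan inequality then bounds the mutual information from below:

$$\mathrm{MI}(U;H)\ge\frac{m\alpha^2}4\log q-m\log(1+4/\alpha^2).$$

The responses are independent of $U$. Each outcome is Bernoulli$(2^{-m})$ and has entropy at most $2^{-m}(m\log2+1)\le m2^{1-m}$. Data processing gives $\mathrm{MI}(U;H)\le Nm2^{1-m}$, and the claim follows. ∎

### A.7 Proof of Theorem 5

**Part (i).** Condition on $d=\bar X\ne0$. By (8), $d$ lies in the fresh span with probability at most $B/n$.

For the exponential bound, suppose that $j$ is the first index with $d\in\operatorname{span}(X_1,\dots,X_j)$. Then $X_j\in\operatorname{span}(d,X_1,\dots,X_{j-1})$. This space is independent of $X_j$. Some $j$ coordinates determine its elements, so it contains at most $2^j$ sign vectors (Odlyzko, 1988). Summing $2^{j-n}$ over $j\le B$ proves (i).

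**Part (ii).** Let $S=\sum_{i\le N_{\rm w}}R(X_i)X_i$, so that $\alpha_{\rm inf}=\mathrm{Align}(S)$. Define

$$y=\frac{N_{\rm w}I}n,\qquad\nu=\mathbb E[\langle\hat g,X\rangle^2\mid R=1],\qquad W=\frac{\langle\hat g,S\rangle}{N_{\rm w}\|g\|},\qquad Q=\frac{\|S-\langle\hat g,S\rangle\hat g\|^2}{N_{\rm w}^2\|g\|^2}.$$

Independence gives $\mathbb EW=1$, $\mathrm{Var}\,W\le\nu/(ny)$ and $\mathbb EQ\le1/y$. For any $\delta\in(0,1)$,

$$\alpha_{\rm inf}\ge\big(1+Q/(1-\delta)^2\big)^{-1/2}-2\cdot\mathbf 1\{W<1-\delta\}.$$

Apply Jensen's inequality to the first term and Chebyshev's to the second. Since $(u-w)_+^2\ge u^2-2w$ for $0\le u\le1$ and $w\ge0$, we obtain

$$1-(\mathbb E\alpha_{\rm inf})_+^2\le\frac{(1-\delta)^{-2}}{1+y}+\frac{4\nu}{\delta^2ny}. \tag{17}$$

Thus $\mathbb E\alpha_{\rm inf}\to1$ as $N_{\rm w}\to\infty$. Choose $N_{\rm w}$ with $\mathbb E\alpha_{\rm inf}>\sqrt{B/n}$, and then take $K$ large. This proves (ii).

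**Part (iii), sufficiency.** The variable $\langle\hat g,X\rangle$ is $1$-subgaussian, so $\mathbb Ee^{\langle\hat g,X\rangle^2/4}\le\sqrt2$. Conditioning on success and applying Jensen's inequality gives $\nu\le4\log(2/p)\le4cn$. The hypothesis also implies $n\ge(\log2)/c$.

Put $\sigma=(KI)^{-1/2}$, $b=1-\sqrt{B/n}$ and $\gamma=1-(1+\zeta)^{-1/2}$. The assumption on $K$ reads $\sigma\le(1-\gamma)b$. Choose $N_{\rm w}=\lceil n(1/\sigma-1)/I\rceil$. Then $1+y\ge1/\sigma$ and $y\ge\gamma/\sigma$. Since $1/K=\sigma^2I\le\sigma$, we also have

$$\frac{N_{\rm w}}{Kn}\le\sigma-\sigma^2+\frac\sigma n.$$

Choose $\delta$ with $(1-\delta)^{-2}\le1+\gamma^2/3$. Then choose $c$ so small that both $4\nu/(\delta^2\gamma n)$ and $1/n$ are at most $\gamma^2/3$. By (17),

$$1-(\mathbb E\alpha_{\rm inf})_+^2+\frac{N_{\rm w}}{Kn}\le2\sigma-\sigma^2+\gamma^2\sigma<2b-b^2=1-\frac Bn.$$

The strict inequality holds because $(b-\sigma)(2-b-\sigma)\ge\gamma^2b>\gamma^2\sigma$. Rearranging gives (2).

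**Part (iii), necessity.** In the original family, conditional on $N_+=k\ge1$,

$$\alpha_{\rm inf}^2=\frac{mk}{mk+Z},\qquad Z=\sum_{\ell>m}k\bar X_\ell^2.$$

The $n-m$ summands are independent and nonnegative, with mean one and second moment at most three. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ in a Chernoff bound gives, for $\delta\in(0,1)$,

$$\Pr\big(Z<(1-\delta)(n-m)\big)\le e^{-\delta^2(n-m)/6}.$$

Let $\omega=\sqrt{1-\zeta}$. The hypothesis is $(m+1)\log2\le cn$, so taking $c$ small makes $m/n$ small and $n$ large. We can thereby ensure, uniformly in $k$, that $\Pr(Z<\omega n)\le n^{-2}$ and $n-1\ge\omega n$. Then

$$\mathbb E[\alpha_{\rm inf}^2\mid N_+=k]\le\frac{mk+\omega/n}{mk+\omega n}\le\frac{mk}{mk+\omega(n-1)}\le\frac{mk}{mk+\omega^2n}.$$

The final bound also holds for $k=0$ and is concave in $k$. Since $\mathbb E[mN_+]=ny$, we get $\mathbb E\alpha_{\rm inf}^2\le y/(y+\omega^2)$. With $\sigma=(KI)^{-1/2}$ as before, (2) would imply

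$$\frac Bn<\frac y{y+\omega^2}-\sigma^2y\le(1-\omega\sigma)_+^2,$$

where the last step maximizes over $y\ge0$. This forces $\omega\sigma<1-\sqrt{B/n}$, that is, $K>(1-\zeta)K_*$. ∎
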